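# Approaching the Minimax Constant via Multi-Penalty Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-penalty regularization attains the minimax rate of kernel regression. We determine how close it can come to the minimax risk itself. We consider a fixed marginal with kernel eigenvalues $t_n\sim\beta n^{-b}$, Gaussian noise, a Hölder source condition of order $r>0$, and the interpolation norm of order $s\in[0,\frac12]$. The $p$ additional penalties do not depend on the sample size $m$. Their weights are chosen a priori, and the ridge weight satisfies $m\lambda_0\to\infty$. For penalties diagonal in the eigenbasis of the integral operator, the least asymptotic relative excess over the minimax risk is $\exp(-\pi\sqrt{6p}+O(\log p))$. If the penalties must also be bounded, it has exact order $p^{-3}$ for $r+s<1$, while for $r+s=1$ no number of them improves on ridge regression. Diagonality cannot be dropped: for $s>0$ and $r+s<1$, six compact non-diagonal penalties attain the minimax constant.

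**Keywords:** Learning theory, Multi-penalty regularization, Pinsker constant, Lower bounds, Exponential sums.

**Mathematics Subject Classification 2020:** 68Q32, 62G08, 41A25.

## 1 Introduction

Let $K$ be a Mercer kernel on a compact metric space $X$, with reproducing kernel Hilbert space $\mathcal H_K$. Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an i.i.d. sample with marginal $\rho_X$ and regression function $f_\rho$. The multi-penalty estimator is

$$f_{\mathbf z,\lambda}=\operatorname*{argmin}_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda_0\|f\|_K^2+\sum_{j=1}^p\lambda_j\|B_jf\|_K^2\Big\}.\tag{1}$$

Rastogi [1] studies this scheme for bounded $B_j$. When the integral operator $L_K$ has eigenvalues of order $n^{-b}$ and $f_\rho$ lies in the range of $L_K^r$, that paper bounds $\|L_K^s(f_{\mathbf z,\lambda}-f_\rho)\|_K$ by $O(m^{-b(r+s)/(2br+b+1)})$ for $0\le s\le\frac12$ and $r+s\le1$. This order is minimax, and it is already attained with $p=0$ [2, 3]. On this class, therefore, only the constant can be improved by further penalties.

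The best constant over all estimators goes back to Pinsker [4]; see Efromovich [5] for random design. Carter et al. [6] compared the cubic smoothing spline with the minimax linear spline and found a gap of about eight percent. Lin and Brown [7] and Ermakov [8] showed that a single penalty is asymptotically minimax on certain other function classes. Pinsker's estimator can itself be viewed as a penalized estimator, but its penalty must be redesigned for each $m$. In (1), only the weights change. We know of no earlier bound on the resulting loss in terms of $p$.

We prove the following values of the least asymptotic relative excess over the minimax risk. They hold under Assumptions 1 and 2 below, for deterministic weights with $m\lambda_0\to\infty$.

| Penalties | Range | Least excess | Theorems |
|---|---|---|---|
| $p$ diagonal | all $r>0$ | $e^{-\pi\sqrt{6p}+O(\log p)}$ | 2.1, 3.1 |
| $p$ bounded diagonal | $r+s<1$ | $\asymp p^{-3}$ | 2.2, 3.2 |
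| $p$ bounded diagonal | $r+s=1$ | that of ridge regression | 2.3 |
| six compact, non-diagonal | $s>0$, $r+s<1$ | $0$ | 4.1 |

Several tools come from other subjects. Root-exponential approximation originates with Newman [9], and our nodes are of the type used by Ganelius [10]. For exponential sums we follow the interpolation approach of Braess and Hackbusch [11]. The determinant comparison in Theorem 2.2 is familiar from linear bandits [12], and Section 4 uses the parallel addition of Anderson and Duffin [13].

### 1.1 Mathematical Preliminaries and Notations

Write $T=L_K$, acting on $\mathcal H_K$, and $\kappa^2=\sup_xK(x,x)$. The empirical and $L^2(\rho_X)$ norms are $\|\cdot\|_m$ and $\|\cdot\|_\rho$. The sampling operator is $S_{\mathbf x}f=(f(x_i))_i$, and $T_{\mathbf x}=S_{\mathbf x}^*S_{\mathbf x}$.

**Assumption 1.** (Polynomial decay) *The marginal is fixed. The operator $T$ has an orthonormal eigenbasis $(e_n)$ with eigenvalues $t_1\ge t_2\ge\dots>0$, and $n^bt_n\to\beta\in(0,\infty)$ for some $b>1$.*

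**Assumption 2.** (Source condition and noise) *For some $r,R,\sigma>0$, we have $f_\rho\in\Omega=\{T^rg:\|g\|_K\le R\}$ and $y_i=f_\rho(x_i)+\sigma\xi_i$. The $\xi_i$ are independent standard Gaussian variables, independent of the inputs.*

Fix $s\in[0,\frac12]$. The risk of an estimator is
$$\mathcal R_m=\sup_{f_\rho\in\Omega}\mathbb E\|T^s(\hat f-f_\rho)\|_K^2 .$$

**Logarithmic scale.** Put
$$\nu=r+s,\qquad \theta=\frac{1-2s+1/b}{\nu}<\frac2\nu,\qquad w_n=\nu\log\frac1{t_n},\qquad \omega_n=t_n^{2s-1}.$$
The functions $\varphi_n=t_n^{-1/2}e_n$ are orthonormal in $L^2(\rho_X)$, and $\|T^sf\|_K^2=\sum_n\omega_n\langle f,\varphi_n\rangle_\rho^2$. Assumption 1 gives $\sum_{w_n\le v}\omega_n\sim Ae^{\theta v}$, where $A=\beta^{1/b}/(b\nu\theta)$. Hence, with $d\mu=\theta e^{\theta x}dx$,
$$A^{-1}e^{-\theta v}\sum_n\omega_nF(w_n-v)\longrightarrow\int F\,d\mu\qquad(v\to\infty)\tag{2}$$
for every piecewise continuous $F$ that is $O(\min\{1,e^{-2x/\nu}\})$.

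On this scale Pinsker's filter is $\psi(x)=(1-e^x)_+$. We set
$$J_*=\int\psi^2d\mu=\frac{2}{(\theta+1)(\theta+2)},\qquad Q(u)=\frac1{\psi(-u)}-1=\sum_{k\ge1}e^{-ku}\le\frac1u\quad(u>0).$$
Define $v_m$, $M_m$ and $\tau$ by
$$e^{(2+\theta)v_m}=\frac{2mR^2}{\theta\sigma^2AJ_*},\qquad M_m=\Big(1+\frac2\theta\Big)R^2e^{-2v_m},\qquad\tau=e^{-v_m/\nu}.$$
Then $\tau\asymp m^{-b/(2br+b+1)}$ and $M_m\asymp\tau^{2\nu}$. Corollary 3.1 shows that $M_m$ is asymptotically the minimax risk. Direct substitution gives
$$R^2e^{-2v}+\frac{\sigma^2A}{m}e^{\theta v}J=M_m\Phi(v-v_m,J),\qquad \Phi(y,J)=\frac{\theta e^{-2y}+2e^{\theta y}J/J_*}{\theta+2},\tag{3}$$
and $\min_y\Phi(y,J)=(J/J_*)^{2/(2+\theta)}$.

**Definition 1.1.** A parameter choice is *admissible* if it is a deterministic sequence $\lambda(m)\in[0,\infty)^{p+1}$ with $m\lambda_0(m)\to\infty$. The *excess* of $B_1,\dots,B_p$ is the infimum of $\limsup_m\mathcal R_m/M_m-1$ over admissible choices in (1).

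The weights used in [1] are admissible. We allow the penalties and weights to depend on $T,r,s,R,\sigma$.

**Definition 1.2.** A penalty is *diagonal* if $\|B_jf\|_K^2=\sum_nb_j(n)\langle f,e_n\rangle_K^2\in[0,\infty]$ for some numbers $b_j(n)\in[0,\infty)$. Let $\varepsilon_p$ be the infimum of the excess over $p$ diagonal penalties. Let $\varepsilon_p^{\rm bd}$ be the same infimum with all sequences $b_j$ bounded.

**Learning scheme.** Let $P$ be the self-adjoint operator of the total penalty in (1). Put $G=(T+P)^{-1}$ and $G_{\mathbf x}=(T_{\mathbf x}+P)^{-1}$, so that $f_{\mathbf z,\lambda}=G_{\mathbf x}S_{\mathbf x}^*\mathbf y$. The data-free risk is
$$\mathcal S_m=R^2\|T^s(I-GT)T^r\|^2+\frac{\sigma^2}m\|T^sGT^{1/2}\|_{HS}^2 .$$
For diagonal penalties, define
$$q_n=\frac{\lambda_0+\sum_j\lambda_jb_j(n)}{t_n},\qquad h_n=\frac1{1+q_n}.$$
We call $h$ the *filter*. In this case
$$\mathcal S_m=R^2\sup_ne^{-2w_n}(1-h_n)^2+\frac{\sigma^2}m\sum_n\omega_nh_n^2.$$
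Suppose that $v-v_m$ is bounded, $1-h_n\le(1+\eta)e^{w_n-v}$, and $h_n\le\bar h(w_n-v)$, with $\bar h^2$ as in (2). Then
$$\mathcal S_m/M_m\le(1+\eta)^2\,\Phi\Big(v-v_m,\int\bar h^2d\mu\Big)+o(1).\tag{4}$$

Finally, put $\alpha=\pi\sqrt{2/3}$ and $\chi(x)=\log\coth(|x|/2)$. On $(0,\infty)$, the function $\chi$ is decreasing, is its own inverse, and has integral $\pi^2/4$. Positive constants $c,C$ may change from line to line and never depend on $m$ or $p$.

## 2 Convergence Analysis

Proposition 2.1 is Pinsker's lower bound in the present setting. Propositions 2.2 and 2.3 relate the random design risk to its data-free version. The lower bounds in terms of $p$ follow in Theorems 2.1–2.3.

**Proposition 2.1.** *Every sequence of estimators satisfies $\liminf_m\mathcal R_m/M_m\ge1$.*

*Proof.* We follow the argument of [4]. Fix $\eta\in(0,1)$, and let $v=v_m$ and $\mathcal I=\{n:v-1/\eta\le w_n<v\}$. Draw $f_\rho$ from the span of $\{\varphi_n:n\in\mathcal I\}$, with independent centered Gaussian coefficients of variance
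$$\gamma_n=(1-\eta)\frac{\sigma^2}m(e^{v-w_n}-1).$$
The posterior variance of coefficient $n$ is at least $(m\|\varphi_n\|_m^2/\sigma^2+1/\gamma_n)^{-1}$. By Jensen's inequality its mean is at least $(1-\eta)\sigma^2\psi(w_n-v)/m$. Since $\int\psi\,d\mu=(1+\theta/2)J_*$, (2) shows that the Bayes risk is at least $(1-\eta'-o(1))M_m$, where $\eta'\to0$ as $\eta\to0$.

Let $Z=\|T^{-r}f_\rho\|_K^2$. Since $\int e^x\psi\,d\mu=\theta J_*/2$, we have $\limsup\mathbb EZ\le(1-\eta)R^2$. The independent summands of $Z$ have means $O(\tau^{1/b})$, so $\operatorname{Var}Z\to0$.

Project the estimator, in the loss norm, onto $\Omega\cap\operatorname{span}\{\varphi_n:n\in\mathcal I\}$. On $\{Z\le R^2\}$ this does not increase the loss. On the complement the new loss is at most $C_\eta e^{-2v}(R^2+Z)$, which contributes $o(M_m)$. Now let $\eta\to0$. □

**Proposition 2.2.** *Let the penalties be bounded or diagonal, and let the weights be admissible. Suppose $\mathcal S_m=O(M_m)$ and $T+P\ge m^{-o(1)}(T+\tau I)$. Then $\mathcal R_m\le\mathcal S_m+o(M_m)$.*

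*Proof.* Put $T_\tau=T+\tau I$ and $\mathcal N_x=\|T_\tau^{-1/2}K_x\|_K^2\le\kappa^2/\tau$. The effective dimension $\mathcal N=\mathbb E\mathcal N_x$ has order $\tau^{-1/b}$. Thus $\mathcal N/(m\tau)\asymp\tau^{2r}$ and $\tau^{2s-1}\mathcal N/m\asymp M_m$.

We use Bernstein's inequality in Hilbert space [2, Proposition 2]. For i.i.d. vectors of norm at most $H$ and second moment at most $S^2$, the sample mean deviates from its expectation by at most $C(H/m+S/\sqrt m)\log(2/\delta)$, with probability at least $1-\delta$. Applied in the Hilbert–Schmidt norm, it gives
$$\|T_\tau^{-1/2}(T_{\mathbf x}-T)T_\tau^{-1/2}\|\le C\tau^r\log m\tag{5}$$
with probability at least $1-m^{-3}$. Since $\|f_{\mathbf z,\lambda}\|_K^2\le\|\mathbf y\|_m^2/\lambda_0$, the complementary event contributes $O(m^{-2})$ to the risk.

On the event (5), the operators $U=T_\tau^{1/2}GT_\tau^{1/2}$ and $U_{\mathbf x}=T_\tau^{1/2}G_{\mathbf x}T_\tau^{1/2}$ have norm at most $m^{o(1)}$. The resolvent identity gives $\|U_{\mathbf x}-U\|\le\tau^rm^{o(1)}$. With $f^\circ=f_\rho-GTf_\rho$, we have
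$$f_{\mathbf z,\lambda}-f_\rho=-f^\circ+G_{\mathbf x}(T_{\mathbf x}-T)f^\circ+\sigma G_{\mathbf x}S_{\mathbf x}^*\xi .$$

Let $D=T^{2s}T_\tau^{-1}$, so $\|D\|\le\tau^{2s-1}$. Given the inputs, the last term is centered and contributes
$$\frac{\sigma^2}m\operatorname{Tr}\big(U_{\mathbf x}DU_{\mathbf x}\,T_\tau^{-1/2}T_{\mathbf x}T_\tau^{-1/2}\big).$$
On (5), $U_{\mathbf x}DU_{\mathbf x}\le UDU+o(\tau^{2s-1})I$. Taking expectations bounds this contribution by $\sigma^2m^{-1}\|T^sGT^{1/2}\|_{HS}^2+o(M_m)$.

The expected squared loss norm of the middle term, on (5), is at most
$$m^{o(1)}\tau^{2s-1}m^{-1}\,\mathbb E[f^\circ(x)^2\mathcal N_x].$$
Split $f^\circ=f'+f''$ according to whether $t_n\ge\tau$ or $t_n<\tau$. From $\|T^sf^\circ\|_K=O(\tau^\nu)$ we get $\|f'\|_K=O(\tau^r)$ and $\|f''\|_\rho=O(\tau^{r+1/2})$. Hence $\mathbb E[f^\circ(x)^2\mathcal N_x]=O(\tau^{2r}\mathcal N)$, and the displayed quantity is $o(M_m)$, uniformly on $\Omega$. The first term gives the bias in $\mathcal S_m$, and Cauchy–Schwarz controls the cross term. □

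**Proposition 2.3.** *Consider diagonal penalties and admissible weights with $\mathcal R_m=O(M_m)$. Define $v$ by $e^{-v}=\sup_ne^{-w_n}(1-h_n)$. Then $h_n\ge\psi(w_n-v)$ and $v-v_m=O(1)$. For every fixed $L$,*
$$\frac{\mathcal R_m}{M_m}\ge(1-o(1))\,\Phi\Big(v-v_m,\ A^{-1}e^{-\theta v}\sum_{w_n\le v+L}\omega_nh_n^2\Big).\tag{6}$$

*Proof.* The first inequality follows from the definition of $v$. Given the inputs, write $\langle f_{\mathbf z,\lambda},\varphi_n\rangle_\rho=\langle\mathbf a_n,\mathbf y\rangle_m$ and $H_n=\langle\mathbf a_n,S_{\mathbf x}\varphi_n\rangle_m$. Take $\mathbf y=S_{\mathbf x}\varphi_n$ in (1) and minimize first over $e_n^\perp$. This gives
$$H_n=\frac{d_n}{d_n+q_n},\qquad d_n=\min_{g\perp e_n}\big\{\|\varphi_n-g\|_m^2+\|P^{1/2}g\|_K^2\big\}.$$
For $g\perp e_n$ we have $\langle\varphi_n,g\rangle_m=\langle(T_{\mathbf x}-T)\varphi_n,g\rangle_K$. Therefore
$$\|\varphi_n\|_m^2-\lambda_0^{-1}\|(T_{\mathbf x}-T)\varphi_n\|_K^2\le d_n\le\|\varphi_n\|_m^2 .$$
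Moreover, $\mathbb E\|(T_{\mathbf x}-T)\varphi_n\|_K^2\le\kappa^2/m$ and $\operatorname{Var}\|\varphi_n\|_m^2\le\kappa^2/(mt_n)$. Using $H_n\ge h_n\min\{d_n,1\}$ on one side and Jensen's inequality on the other, we obtain
$$(1-\delta_n)h_n\le\mathbb EH_n\le h_n,\qquad \delta_n=\frac{\kappa^2}{m\lambda_0}+\frac{\kappa}{\sqrt{mt_n}} .$$

The noise contributes $\sigma^2m^{-1}\sum_n\omega_n\mathbb E\|\mathbf a_n\|_m^2$ to the risk, whatever $f_\rho$ is. By Cauchy–Schwarz, $\mathbb E\|\mathbf a_n\|_m^2\ge(\mathbb EH_n)^2$. Testing the bias at the functions $Rt_n^re_n$ now gives
$$\mathcal R_m\ge R^2e^{-2v}+\frac{\sigma^2}m\sum_n\omega_n(1-\delta_n)_+^2h_n^2 .$$

For fixed $L$, we have $\delta_n\to0$ uniformly over $w_n\le v_m+L$. The first term bounds $v-v_m$ from below. If $v\ge v_m+L$, then $h_n\ge\psi(w_n-v_m-L)$, so the second term is at least $ce^{\theta L}M_m$ for large $m$. Thus $v-v_m$ is also bounded above, and (3) gives (6). □

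**Corollary 2.1.** *Suppose diagonal penalties have excess less than $\epsilon\le1$. For every sufficiently large $V$, there are a number $v$ and a filter $h$ of these penalties such that*
$$|v-V|\le C\sqrt\epsilon,\qquad h_n\ge\psi(w_n-v),\qquad\sum_{w_n\le v+1}\omega_n\big(h_n^2-\psi(w_n-v)^2\big)\le C\epsilon Ae^{\theta V}.\tag{7}$$
*Here $C$ depends only on $\theta$.*

*Proof.* If $d\ge0$ and $\Phi(y,J_*+d)\le3$, then $\Phi(y,J_*+d)\ge1+c(y^2+d)$. Together with (2) and (6), this proves the claim for $V=v_m$. It extends to all large $V$ because $v_m\to\infty$ and $v_{m+1}-v_m\to0$. □

**Theorem 2.1.** *For all sufficiently large $p$, $\ \varepsilon_p\ge c\,p^{-5}e^{-\pi\sqrt{6p}}$.*

*Proof.* Let $N=p+3$. For fixed penalties, all sequences $(1/h_n)_n$ lie in one space of dimension at most $N-1$. We show that a very small excess would make $N$ of them linearly independent.

*Step 1: nodes.* For $1\le i\le N$, put
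$$u_i=\tfrac14e^{\alpha(\sqrt i-\sqrt N)},\qquad \Pi_i=\prod_{k\ne i}\frac{u_i+u_k}{|u_i-u_k|}.$$
Monotonicity on each side of $k=i$ gives
$$\log\Pi_i\le\int_0^\infty\chi(\alpha\sqrt k-\alpha\sqrt i)\,dk\le\frac2{\alpha^2}\int_{\mathbb R}(\alpha\sqrt i+|x|)\chi(x)\,dx=\frac32\alpha\sqrt i+C.$$
Consequently
$$\Pi_i\le Ce^{3\alpha\sqrt N/2}u_i^{3/2}.\tag{8}$$

*Step 2: a singular matrix near a Cauchy matrix.* Suppose the excess is less than $\epsilon\le e^{-3\alpha\sqrt N}$, and take $V$ large. Apply Corollary 2.1 at each point $V+\log(1+u_i)$, obtaining $v^{(i)}$ and $h^{(i)}$. For large $N$, the numbers $X_i=e^{v^{(i)}-V}-1$ satisfy
$$|X_i-u_i|\le C\sqrt\epsilon\le N^{-2}u_i.$$

By (2), the indices $n$ with $|1-e^{w_n-V}-u_j|\le N^{-2}u_j$ have total $\omega$-weight at least $cN^{-2}u_jAe^{\theta V}$. Sum the last inequality of (7) over $i$. Its terms are nonnegative, so one of these indices, say $n_j$, satisfies
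$$(h^{(i)}_{n_j})^2-\psi_{ij}^2\le CN^3\epsilon/u_j\qquad\text{for all }i.$$
Here $Y_j=1-e^{w_{n_j}-V}$ and $\psi_{ij}=\psi(w_{n_j}-v^{(i)})=(X_i+Y_j)/(1+X_i)$.

Define $N\times N$ matrices by
$$\mathbf C_{ij}=\frac1{X_i+Y_j},\qquad\mathbf F_{ij}=\frac1{(1+X_i)h^{(i)}_{n_j}},\qquad \mathbf E=\mathbf C-\mathbf F.$$
The matrix $\mathbf F$ is singular. For $h\ge\psi>0$ we have $1/\psi-1/h\le(h^2-\psi^2)/(2\psi^3)$. Hence
$$0\le\mathbf E_{ij}\le\frac{CN^3\epsilon}{u_j(u_i+u_j)^3}\le CN^3\epsilon\,u_i^{-3/2}u_j^{-5/2}.\tag{9}$$

*Step 3: inversion.* Cauchy's formula reads
$$|(\mathbf C^{-1})_{ji}|=\frac{\prod_k(X_i+Y_k)\prod_k(X_k+Y_j)}{(X_i+Y_j)\prod_{k\ne i}|X_i-X_k|\prod_{k\ne j}|Y_j-Y_k|}.$$
For $i\ne k$ we have $|u_i-u_k|\ge cN^{-1/2}(u_i+u_k)$. Replacing every $X_k$ and $Y_k$ by $u_k$ therefore multiplies each of the $O(N)$ factors by $1+O(N^{-3/2})$. By (8),
$$|(\mathbf C^{-1})_{ji}|\le C\frac{u_iu_j}{u_i+u_j}\Pi_i\Pi_j\le Ce^{3\alpha\sqrt N}u_j^{5/2}u_i^{3/2}.$$
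With (9), this gives $|(\mathbf C^{-1}\mathbf E)_{jk}|\le CN^4\epsilon e^{3\alpha\sqrt N}(u_j/u_k)^{5/2}$. A diagonal similarity removes the last factor, so the spectral radius of $\mathbf C^{-1}\mathbf E$ is at most $CN^5\epsilon e^{3\alpha\sqrt N}$.

Since $\mathbf F$ is singular, $\mathbf C^{-1}\mathbf E$ has the eigenvalue $1$. Thus $\epsilon\ge cN^{-5}e^{-3\alpha\sqrt N}$. As $3\alpha=\pi\sqrt6$, the theorem follows. □

**Theorem 2.2.** *For all $p\ge1$, $\ \varepsilon^{\rm bd}_p\ge c\,p^{-3}$.*

*Proof.* The sequences $(q_n)$ lie in a space of dimension at most $p+1$. Its elements are $O(e^{w_n/\nu})$, because the penalties are bounded. In a fixed basis of this space, let $\Sigma(V)$ be the matrix of the form $\sum_{w_n\le V}\omega_nq_n^2$. It is nondecreasing in $V$ and positive definite for large $V$. Also
$$\limsup_{V\to\infty}V^{-1}\log\det\Sigma(V)\le(p+1)(\theta+2/\nu).$$

Put $\delta=1/(4p)$ and $C_1=e^{2(\theta+2/\nu)+1}$. By the growth bound, there are arbitrarily large $V$ with $\det\Sigma(V+2\delta)\le C_1\det\Sigma(V-2\delta)$. All eigenvalues of the first matrix relative to the second are at least $1$, and their product is at most $C_1$. Therefore
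$$\Sigma(V+2\delta)\le C_1\Sigma(V-2\delta).\tag{10}$$

Suppose the excess is less than $\epsilon\le1$, and take $v,h$ from (7) at such a $V$. We may assume $C\sqrt\epsilon\le\delta$, since otherwise $\epsilon\ge cp^{-2}$. For $w_n\le V-2\delta$, (7) gives $q_n\le Q(v-w_n)\le(V-\delta-w_n)^{-1}$. By (2) and (10),
$$\sum_{w_n\le V+2\delta}\omega_nq_n^2\le C\delta^{-1}Ae^{\theta V}.$$

The indices with $V+\delta<w_n\le V+2\delta$ have total weight at least $c\delta Ae^{\theta V}$. By Markov's inequality, those with $q_n\le C/\delta$ carry at least half of this weight. For these indices, $h_n\ge c\delta$ and $v<w_n\le v+1$, so $\psi(w_n-v)=0$. The last inequality of (7) now yields $\epsilon\ge c\delta^3$. □

**Theorem 2.3.** *If $r+s=1$, then for every $p\ge0$,*
$$\varepsilon_p^{\rm bd}=\Big(\frac{\Gamma(3+\theta)\Gamma(2-\theta)}2\Big)^{2/(2+\theta)}-1 .$$
*If $r+s>1$, then $\varepsilon_p^{\rm bd}=\infty$.*

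*Proof.* Fix $\eta>0$ and scale the penalties so that $b_j\le1$. By Dickson's lemma, every subset of $\{0,1,\dots,\infty\}^p$ has finitely many minimal elements, and each of its elements dominates one of them. Apply this to the vectors $(\lfloor-\log_{1+\eta}b_j(n)\rfloor)_j$. We obtain $n_0$ such that every $n$ has some $n'\le n_0$ with $b_j(n)\le(1+\eta)b_j(n')$ for all $j$.

Suppose $\mathcal R_m=O(M_m)$, and take $v$ from Proposition 2.3. For $n'\le n_0$, the inequality $1-h_{n'}\le e^{w_{n'}-v}$ gives $t_{n'}q_{n'}\le(1+o(1))t_{n'}^{1-\nu}e^{-v}$. Hence, for large $m$,
$$t_nq_n\le(1+2\eta)t_{n_0}^{1-\nu}e^{-v}\qquad\text{for all }n.$$

If $\nu>1$, then $h_n\to1$ uniformly over $w_n\le v+L$, for every $L$. This contradicts (6) when $L$ is large.

If $\nu=1$, then $h_n\ge(1+(1+2\eta)e^{w_n-v})^{-1}$. Letting $L\to\infty$ and $\eta\to0$ in (6) gives $\liminf\mathcal R_m/M_m\ge\min_y\Phi(y,J)$, where
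$$J=\int(1+e^x)^{-2}d\mu=\Gamma(1+\theta)\Gamma(2-\theta).$$
By (4) and Proposition 2.2, ridge regression with $\lambda_0=e^{-v_m-y}$ attains this value at the minimizing $y$. □

## 3 Penalty and Parameter Choice Rules

We now match Theorems 2.1 and 2.2. Both constructions start from a one-sided approximation of $Q$ by an exponential sum.

**Proposition 3.1.** *Let $\tilde Q(u)=\sum_jc_je^{-a_ju}$ be a finite sum with $c_j>0$, and let $k\in\{3,4\}$. Suppose that, for a sufficiently small $\Delta>0$,*
$$0\le Q(u)-\tilde Q(u)\le u^{-1}(\Delta/u)^k\qquad(u>0).\tag{11}$$
*Then $h(x)=(1+\tilde Q(-x))^{-1}$ satisfies $\psi\le h\le\min\{1,e^{-x/\nu}\}$. Moreover, $\int h^2d\mu-J_*$ is at most $C\Delta^3\log(1/\Delta)$ if $k=3$, and at most $C\Delta^3$ if $k=4$.*

*Proof.* The bounds $\psi\le h\le1$ are immediate. For $x=-u\le-2\Delta$, (11) and $\psi(-u)\le u$ give $1/h\ge(1-(\Delta/u)^k)/\psi$. Thus $h^2-\psi^2\le Cu^2(\Delta/u)^k$, whose integral over this range has the stated size.

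The function $1/h$ is log-convex. It is at least $7/(16\Delta)$ at $-2\Delta$ and at most $1+1/(4\Delta)$ at $-4\Delta$. For $\Delta\le1/24$, the ratio of these values is at least $3/2$. Therefore
$$h(x)\le\tfrac{16}7\Delta\,(2/3)^{(x+2\Delta)/(2\Delta)}\qquad(x\ge-2\Delta).$$
For small $\Delta$, this gives $h\le e^{-x/\nu}$ on $[0,\infty)$ and $\int_{-2\Delta}^\infty h^2d\mu\le C\Delta^3$. □

**Theorem 3.1.** *For all sufficiently large $p$, there are $p$ real powers of $L_K$ whose excess is at most $Cp^{12}e^{-\pi\sqrt{6p}}$. Consequently*
$$\varepsilon_p=\exp\big(-\pi\sqrt{6p}+O(\log p)\big).$$

*Proof. Step 1: interpolation.* We use the Markov–Krein theorem [14, Chapter II]. Suppose $2p$ continuous functions form a Chebyshev system on a compact interval, and a finite positive measure there has more than $2p$ atoms. Then some positive measure with $p$ atoms, all interior, gives these functions the same integrals.

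Put $u_0=p^2e^{-\alpha\sqrt p}$ and $u_k=u_0e^{\alpha\sqrt k}$. Fix an integer $\Lambda>\max\{2p,1/u_0\}$. Apply the theorem to counting measure on $\{1,\dots,\Lambda\}$ and the Chebyshev system $a\mapsto e^{-u_ka},\ ae^{-u_ka}$, $1\le k\le p$. We obtain $\tilde Q(u)=\sum_{j=1}^pc_je^{-a_ju}$, with $c_j>0$ and $a_j>1$, such that
$$D(u)=\sum_{l=1}^\Lambda e^{-lu}-\tilde Q(u)$$
vanishes to order at least two at $u_1,\dots,u_p$.

The coefficients of $D$ have at most $2p$ sign changes. By Descartes' rule for exponential sums, these zeros are exactly double and there are no others on the real line. Since $D>0$ near $+\infty$, we have $D\ge0$ on $\mathbb R$.

*Step 2: the error.* Fix $0<u\le p$ and put $\delta=u/(2p)$. On $\operatorname{Re}z\ge\delta$ we have $|D(z)|\le2Q(\delta)\le2/\delta$. Dividing by the Blaschke factors of this half-plane gives
$$D(u)\le\frac2\delta\prod_{k=1}^p\Big(\frac{u-u_k}{u+u_k-2\delta}\Big)^2\le\frac{Cp}u\exp\Big(-2\sum_{k=1}^p\chi(\alpha\sqrt k-\zeta)\Big),\qquad\zeta=\log\frac u{u_0}.$$
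Factors with $u_k\le\delta$ are at least $1$, so including them is harmless.

Suppose $\zeta\ge0$, and let $\bar\chi=\min\{\chi,\log p\}$. The function $k\mapsto\bar\chi(\alpha\sqrt k-\zeta)$ has total variation at most $2\log p$. Also $\alpha\sqrt p-\zeta\ge\log p$. Comparing the sum with an integral gives
$$\sum_{k=1}^p\chi(\alpha\sqrt k-\zeta)\ge\frac2{\alpha^2}\int_{-\log p}^{\log p}(\zeta+x)\bar\chi(x)\,dx-2\log p\ge\frac32\zeta-2\log p-C.$$
For the first inequality, note that the integrand is negative when $x<-\zeta$. For the second, use $\int_0^{\log p}\bar\chi=\pi^2/4-O(1/p)$. The resulting bound on the sum is trivial for $\zeta<0$.

Hence $D(u)\le Cp^5u_0^3u^{-4}$ for $u\le p$. The terms of $Q$ with $l>\Lambda$ sum to at most $e^{-\Lambda u}/u\le6u_0^3u^{-4}$. For $u>p$, use $Q(u)\le2e^{-u}$. Thus (11) holds with $k=3$ and
$$\Delta^3=Cp^{11}e^{-\pi\sqrt{6p}}.$$

*Step 3: penalties and weights.* Take
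$$B_j=L_K^{(1-\nu a_j)/2},\qquad\lambda_j=c_je^{-a_jv_m},\qquad\lambda_0=\frac{\log m}m .$$
Then $q_n=\tilde Q(v_m-w_n)+\lambda_0/t_n$. Uniformly over $w_n\le v_m$,
$$\lambda_0/t_n\le C\lambda_0\max\{\tau^{-1},\tau^{-\nu}\}e^{w_n-v_m}=o(e^{w_n-v_m}).$$
With $h$ as in Proposition 3.1, it follows that $1-h_n\le(1+o(1))e^{w_n-v_m}$ and $h_n\le h(w_n-v_m)$ for all $n$. The latter bound also gives $T+P\ge\frac12(T+\tau I)$.

Now (4) and Propositions 2.2 and 3.1 bound the excess by $C\Delta^3\log(1/\Delta)$. Theorem 2.1 supplies the matching lower bound. □

Letting $p\to\infty$ and using Proposition 2.1, we identify the benchmark.

**Corollary 3.1.** *The infimum of $\mathcal R_m$ over all estimators is $(1+o(1))M_m$.*

**Theorem 3.2.** *If $r+s<1$, then $\varepsilon_p^{\rm bd}\asymp p^{-3}$ as $p\to\infty$.*

*Proof.* By Theorem 2.2, only the upper bound remains.

*Step 1: exponents with a small sum.* Fix a large integer $L$. For $0\le i<L$, replace counting measure on $\{2^i,\dots,2^{i+1}-1\}$ by its Gauss quadrature rule with $n=2(L-i)$ nodes. If the block has at most $n$ points, keep it unchanged. Let $\tilde Q(u)=\sum_jc_je^{-a_ju}$ be the integral of $a\mapsto e^{-au}$ against all these rules. Then $c_j>0$, $a_j\ge1$ and $\sum_ja_j\le C2^L$.

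Apply the Gauss error formula, comparing the monic orthogonal polynomial with the monic Chebyshev polynomial. The error on block $i$ is nonnegative and at most
$$\frac{u^{2n}e^{-2^iu}}{(2n)!}\cdot4\cdot2^i\Big(\frac{2^i}4\Big)^{2n}\le4u^{-5}\,16^{-i-n}(2n+5)^5 .$$
These errors sum to at most $C16^{-L}u^{-5}$. The tail $\sum_{l\ge2^L}e^{-lu}$ satisfies the same bound. Thus (11) holds with $k=4$ and $\Delta=C2^{-L}$.

*Step 2: bounded penalties.* Fix $W>0$, and put $k_j=\lceil3a_j/(1-\nu)\rceil$. For each residue $l$ modulo $k_j$, let $\phi_{j,l}$ be continuous and piecewise linear. It has slope $a_j$ on the intervals $[(i-1)W,(i+2)W]$ with $i\equiv l$, and slope $1$ elsewhere. Its slope is periodic, with mean $1+3(a_j-1)/k_j\le1/\nu$. Therefore the sequences
$$b_{j,l}(n)=t_ne^{\phi_{j,l}(w_n)}$$
are bounded. Their number is $\sum_jk_j\le C2^L$, whatever $W$ is.

*Step 3: weights.* Let $v=v_m$ and $\lambda_0=\eta\tau$, with $\eta>0$ fixed. For each $j$, choose $l$ such that $\phi_{j,l}$ has slope $a_j$ on $[v-W,v+W]$. Give this penalty the weight $c_je^{-\phi_{j,l}(v)}$, and give all unchosen penalties weight zero.

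Write $x=w_n-v$. For $|x|\le W$, these penalties contribute $\tilde Q(-x)$ to $q_n$. For $x<-W$, they contribute at most $\tilde Q(W)e^{x+W}\le e^x/(1-e^{-W})$. The ridge term contributes $\eta e^{x/\nu}$. Hence
$$1-h_n\le\big((1-e^{-W})^{-1}+\eta\big)e^x\qquad\text{for all }n.$$
Moreover, $h_n$ is at most $1$ for $x<-W$, at most $h(x)$ for $|x|\le W$, and at most $\eta^{-1}e^{-x/\nu}$ for $x>W$.

Apply (4) and Propositions 2.2 and 3.1. Letting $W\to\infty$ and then $\eta\to0$ gives $\varepsilon_p^{\rm bd}\le C2^{-3L}$ whenever $p\ge C2^L$. □

**Remark 3.1.** Gaussianity is used only in Proposition 2.1. The upper bounds hold for centered noise of conditional variance at most $\sigma^2$. They therefore cover the hypothesis $|y|\le M$ of [1], with $\sigma=M$. The lower bounds for (1) hold for any centered noise of conditional variance $\sigma^2$.

## 4 Realization by Non-diagonal Penalties

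The lower bounds rest on the fact that $1/h_n$ is affine in the weights. Coupling $e_n$ to eigenfunctions with very small eigenvalues removes this restriction. Three weights can then select one filter from a long list.

**Theorem 4.1.** *Let $s>0$ and $r+s<1$. There are six compact operators $B_1,\dots,B_6$ and an admissible parameter choice for which (1) satisfies $\mathcal R_m=(1+o(1))M_m$.*

*Proof. Step 1: the operators.* The construction has one stage for each large integer $i$. Let
$$\mathcal G_i=[i!,(i+1)!)\cap i^{-1}\mathbb Z,\qquad k=k_i=\#\mathcal G_i=i^2\cdot i!.$$
Give the points $v'\in\mathcal G_i$ distinct labels $a(v')\in\mathbb Z_{\ge0}^3$, each with coordinate sum $\lceil2\sqrt k\rceil$. Define
$$\ell_i(x)=\begin{cases}\min\{i,\ e^{-x/\nu}Q(-x)\},&-i^2\le x<0,\\ i,&0\le x\le i^2,\\0,&|x|>i^2.\end{cases}$$

For each pair $(v',n)$ with $v'\in\mathcal G_i$ and $|w_n-v'|\le i^2$, reserve two auxiliary indices $n',n''$ with
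$$w_{n'},w_{n''}\in[\sqrt i\,(i+1)!,\ 2\sqrt i\,(i+1)!].$$
All auxiliary indices of the stage can be taken distinct, since $\#\{n:w_n\le x\}\sim\beta^{1/b}e^{x/(b\nu)}$.

Write $f_n=\langle f,e_n\rangle_K$. Attach to the pair $(v',n)$ the linear forms
$$D_1=f_n-f_{n'},\qquad D_2=f_{n'}-f_{n''},\qquad D_3=f_{n''}.$$
For $l=1,2,3$, set
$$\mathcal Q_{i,l}(f)=3k^{-2}\sum_{(v',n)}\ell_i(w_n-v')\,k^{-2a_l(v')}D_l^2 .$$
This form has finite rank and norm at most $6i/k$. Stages of equal parity involve disjoint sets of indices. Summing $\mathcal Q_{i,l}$ over even $i$, and separately over odd $i$, therefore gives six compact nonnegative forms. These are the $\|B_jf\|_K^2$.

*Step 2: the weights.* Given $m$, choose $i$ and $v\in\mathcal G_i$ with $0\le v_m-v<1/i$. Put $\bar\tau=e^{-v/\nu}\sim\tau$ and $\lambda_0=\bar\tau k^{-2}$. Give the three penalties of the parity of $i$ the weights $\bar\tau k^{2+2a_l(v)}$, and give the other three weight zero. Since $\sqrt k\log k=o(i!)$ and $v\ge i!$,
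$$\tau m^{-o(1)}I\le P\le\tau m^{o(1)}I.\tag{12}$$
The choice is admissible. By Propositions 2.1 and 2.2, it suffices to prove $\mathcal S_m\le(1+o(1))M_m$.

*Step 3: low and high indices.* Call $n$ *low* if $w_n\le2\sqrt i\,(i-1)!$, *high* if $w_n\ge\sqrt i\,(i+1)!$, and *middle* otherwise. Earlier active stages involve only low indices. Later active stages involve only high indices, disjoint from those of stage $i$.

High eigenvalues are at most $\bar\tau^{\sqrt i}$, and their sum is smaller than every power of $\tau$. Let $T_0$ be $T$ with these eigenvalues replaced by zero. By (12) and $r,s>0$, replacing $T$ by $T_0$ in $\mathcal S_m$ changes it by $o(M_m)$. Only the entries of $(T_0+P)^{-1}$ between low and middle indices then matter.

The low indices form an invariant block on which $t_n\ge m^{-o(1)}$. Since $I-GT=GP$, the bias operator has norm at most $\tau m^{o(1)}=o(\tau^\nu)$ on this block. Its variance contribution is at most $m^{-1+o(1)}=o(M_m)$.

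*Step 4: middle indices.* Each middle index $n$ forms an invariant block together with its auxiliary indices. The pair $(v',n)$ contributes to the penalty $\bar\tau$ times
$$3\ell_i(w_n-v')\sum_{l=1}^3k^{2(a_l(v)-a_l(v'))}D_l^2+k^{-2}(f_{n'}^2+f_{n''}^2).$$
We minimize over $f_{n'},f_{n''}$, using $D_1+D_2+D_3=f_n$.

- If $v'=v$, the minimum lies between $\ell_i(w_n-v)f_n^2$ and $(\ell_i(w_n-v)+k^{-2})f_n^2$.
- If $v'\ne v$, the labels are distinct and have equal sums, so $a_l(v)\le a_l(v')-1$ for some $l$. Choose $f_{n'},f_{n''}\in\{0,f_n\}$ so that the other two forms vanish. The minimum is then at most $(3i+2)k^{-2}f_n^2$.

Taking the Schur complement shows that the middle indices have the diagonal filter
$$h_n=\frac1{1+e^{x/\nu}(\ell_i(x)+\epsilon_n)},\qquad x=w_n-v,\qquad k^{-2}\le\epsilon_n\le\frac{6i}k .$$
It satisfies $1-h_n\le(1+o(1))e^x$. On each compact subset of $\{x<0\}$, we have $h_n\le\psi(x)$ for large $i$. Also $h_n\le e^{-x/\nu}/i$ for $0\le x\le i^2$, and $h_n\le k^2e^{-x/\nu}$ for $x>i^2$.

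Since $h_n\le1$ and $k^4e^{-(2/\nu-\theta)i^2}\to0$, the asymptotics $\sum_{w_n\le v}\omega_n\sim Ae^{\theta v}$ give
$$\limsup_m A^{-1}e^{-\theta v}\sum_{n\text{ middle}}\omega_nh_n^2\le J_*.$$
Finally $v-v_m\to0$, so (3) yields $\mathcal S_m\le(1+o(1))M_m$. □

## 5 Conclusion

Under Assumptions 1 and 2 and with admissible weights, the rate of [1] can be sharpened to a comparison with the exact minimax risk. Below saturation, bounded diagonal penalties close the gap at the rate $p^{-3}$. At saturation they give no gain over ridge regression. Unbounded diagonal penalties close the gap root-exponentially, with a constant $\pi\sqrt6$ that does not depend on $r$, $s$ or $b$. For $s>0$ and $r+s<1$, six non-diagonal penalties close it entirely.

The constructions use the operator $L_K$, and the lower bounds do not cover data-driven weights such as those of the penalty balancing principle in [1]. It remains open whether six is the least number in Theorem 4.1, and whether that theorem holds for $s=0$.

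## References

[1] A. Rastogi, "Manifold learning via multi-penalty regularization," *Int. J. Artif. Intell. Appl.*, vol. 8, no. 5, 2017. DOI: 10.5121/ijaia.2017.8506.

[2] A. Caponnetto and E. De Vito, "Optimal rates for the regularized least-squares algorithm," *Found. Comput. Math.*, vol. 7, pp. 331–368, 2007.

[3] G. Blanchard and N. Mücke, "Optimal rates for regularization of statistical inverse learning problems," *Found. Comput. Math.*, vol. 18, pp. 971–1013, 2018.

[4] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Probl. Inf. Transm.*, vol. 16, pp. 120–133, 1980.

[5] S. Efromovich, "On nonparametric regression for iid observations in a general setting," *Ann. Statist.*, vol. 24, no. 3, 1996.

[6] C. K. Carter, G. K. Eagleson, and B. W. Silverman, "A comparison of the Reinsch and Speckman splines," *Biometrika*, vol. 79, pp. 81–91, 1992.

[7] Y. Lin and L. D. Brown, "Statistical properties of the method of regularization with periodic Gaussian reproducing kernel," *Ann. Statist.*, vol. 32, pp. 1723–1743, 2004.

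[8] M. Ermakov, "On one property of Tikhonov regularization algorithm," arXiv:1704.06998, 2017.

[9] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, pp. 11–14, 1964.

[10] T. Ganelius, "Rational approximation in the complex plane and on the line," *Ann. Acad. Sci. Fenn. Ser. A I Math.*, vol. 2, pp. 129–145, 1976.

[11] D. Braess and W. Hackbusch, "Approximation of $1/x$ by exponential sums in $[1,\infty)$," *IMA J. Numer. Anal.*, vol. 25, pp. 685–697, 2005.

[12] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Advances in Neural Information Processing Systems 24*, 2011.

[13] W. N. Anderson and R. J. Duffin, "Series and parallel addition of matrices," *J. Math. Anal. Appl.*, vol. 26, pp. 576–594, 1969.

[14] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*. New York: Interscience, 1966.
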